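# NONCONVEX DIFFERENTIAL OPTIMIZATION UNDER TIME-DEPENDENT LINEAR PERTURBATIONS OF THE OBJECTIVE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a differential equation driven by a pointwise minimizer over a compact set. Wang, Tao and Tang proved that a Carathéodory weak solution exists when the objective and the constraint set are convex. We remove both convexity assumptions at the price of an arbitrarily small time-dependent linear perturbation of the objective. If the dynamics are continuous with linear growth, and the objective is continuous and locally Lipschitz in the state, then for every $\alpha<1$ and almost every $\alpha$-Hölder perturbation there is a solution from every initial state. If only some variables are perturbed, convexity is needed only in the others; the convex theorem is the case in which none is perturbed. When all variables are perturbed, the dynamics are Lipschitz and the objective satisfies a mixed Lipschitz condition, the solution is also unique, stable and computable by time-stepping. The range $\alpha<1$ is sharp. Finally, for Lipschitz dynamics whose convexification has no rest point, the unperturbed problem is uniquely solvable for a residual set of continuous objectives.

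## 1. Introduction

Let $K$ be a nonempty compact subset of $\mathbb R^m$. For continuous $g:K\to\mathbb R$, the problem

$$\text{Minimize } g(w)\quad\text{subject to } w\in K \tag{1}$$

is solvable without any convexity. This changes when the minimizer drives a differential equation, as it does in models of atmospheric chemistry [11]. Wang, Tao and Tang [16] studied the differential optimization problem (DOP)

$$\begin{cases}\dot x(t)=f(x(t))+B(x(t))w(t),\\ w(t)\text{ minimizes } g(x(t),\cdot)\text{ over }K,\\ x(0)=x^0,\end{cases}\tag{2}$$

where $t\in[0,T]$, $f:\mathbb R^n\to\mathbb R^n$ and $B:\mathbb R^n\to\mathbb R^{n\times m}$. A *Carathéodory weak solution*, or simply a *solution*, is a pair $(x,w)$ with $x$ absolutely continuous and $w$ measurable, such that the differential equation holds almost everywhere and the minimization holds at every time. In uniqueness statements $w$ is identified up to null sets. The main theorem of [16] (Theorem 3.1 there) gives a solution when $f,B$ are Lipschitz, $g$ is convex on $\mathbb R^n\times\mathbb R^m$, and $K$ is compact and convex.

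Without convexity, (2) is an upper semicontinuous differential inclusion with nonconvex values, and it may have no solution. Existence theorems for such inclusions require additional structure, such as cyclic monotonicity [1], tangency conditions on the discontinuity set [10], or quasi-Lyapunov functions [9]. Here we ask whether the failure of existence survives a perturbation of the objective.

Fix a $k\times m$ matrix $P$. For a continuous path $\xi:[0,T]\to\mathbb R^k$, consider the parametric DOP

$$\begin{cases}\dot x(t)=f(x(t))+B(x(t))w(t),\\ w(t)\text{ minimizes } g(x(t),w)-\langle\xi(t),Pw\rangle\text{ over }w\in K,\\ x(0)=x^0.\end{cases}\tag{3}$$

In the following summary, $g$ is continuous, $f,B$ are continuous with linear growth, and "almost every" refers to prevalence (Definition 2.1).

1. **Existence** (Theorem 3.1). Let $g$ be locally Lipschitz in $x$, and let the minimizers of $g(x,\cdot)$ on each slice $\{w\in K:Pw=p\}$ form a convex set. For every $\alpha<1$ and almost every $\xi\in C^\alpha$, DOP (3) is solvable for all $x^0$. The case $P=0$ contains the theorem of [16]. For $P=I$, no convexity is assumed.
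2. **One perturbation for all data** (Theorem 3.2). For $P=I$, one residual set of continuous paths gives existence and uniqueness for all Lipschitz $f,B$, all compact $K$, all $g$ locally Lipschitz in $x$, and all $x^0$.
3. **Uniqueness, stability and approximation** (Theorems 4.1 and 5.1). Let $P=I$, let $f,B$ be Lipschitz, and let $g$ satisfy the mixed Lipschitz condition (M) of Section 4, as every $C^2$ function does. For every $\alpha<1$ and almost every $\xi\in C^\alpha$, the solution is unique for all $x^0$ and stable, and time-stepping converges to it.
4. **The unperturbed problem** (Theorem 4.5). Let $f,B$ be Lipschitz and $0\notin f(x)+B(x)\operatorname{conv}K$ for all $x$. For a residual set of continuous $g$, DOP (2) has exactly one solution for every $x^0$.

Statements 1 and 3 are false for Lipschitz paths, and the condition on rest points in statement 4 cannot be dropped.

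The closest earlier work concerns regularization by noise. Davie [4] and Catellier and Gubinelli [2] proved path-by-path uniqueness for $\dot x=b(x)+\dot\xi$ with Brownian and fractional Brownian $\xi$. Galeati and Gubinelli [5] formulated such results through prevalence, with a fractional process as test measure, and we follow them in this. For bounded discontinuous $b$, these papers need Hölder exponents below $1/2$. Sönmez and Mishura [15] recently proved pathwise uniqueness for the scalar sign drift with every Hurst index above $1/2$. In all these works the path moves the state. In (3) it enters only the objective, the dimensions $n$ and $m$ are unrelated, and the state remains Lipschitz in time.

Several other ideas are borrowed. Random linear perturbations are a standard way to smooth a minimizer [6]. The averaging in Theorem 3.2 is the dither principle [8], and the category arguments follow the tradition of [12]. Dyadic freezing of a process is familiar from stochastic sewing [13], and logarithmic estimates for the separation of trajectories appear in [3]. The ingredient that allows uniqueness for all $\alpha<1$ is a Harnack-type inequality for the smoothed value function, Lemma 4.2(iii).

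Section 2 collects preliminaries. Sections 3, 4 and 5 treat existence, stability and the algorithm. Section 6 contains the examples.

## 2. Preliminaries

We assume throughout:

**(A)** $K\subset\mathbb R^m$ is nonempty and compact, $g$ is continuous on $\mathbb R^n\times K$, and $f,B$ are continuous with $|f(x)|+|B(x)|\le c(1+|x|)$.

Put $M=\max_K|w|$ and

$$\Phi(x,z)=\max_{w\in K}\{\langle z,Pw\rangle-g(x,w)\},$$

and let $S(x,z)$ be the set of maximizers. The function $\Phi(x,\cdot)$ is convex and $|P|M$-Lipschitz, and $Pw\in\partial_z\Phi(x,z)$ for $w\in\operatorname{conv}S(x,z)$. With $Z$ a standard Gaussian vector in $\mathbb R^k$, set

$$\Phi_r(x,z)=\mathbb E\,\Phi(x,z+rZ).$$

We write $C^\alpha$ for the Hölder space $C^\alpha([0,T];\mathbb R^k)$ and $C^0$ for the continuous paths. Local Lipschitz or Hölder continuity of $g$ in $x$ is understood uniformly in $w\in K$.

A *relaxed solution* of (3) is defined like a solution, except that we only require $w(t)\in\operatorname{conv}S(x(t),\xi(t))$ almost everywhere. If $S(x(t),\xi(t))$ is convex for almost every $t$, a relaxed solution becomes a solution after $w$ is changed on a null set.

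**Definition 2.1** [7]. A subset of a Banach space is *prevalent* if it contains a Borel set all of whose translates have full measure for some compactly supported Borel probability measure. Its property is then said to hold for *almost every* element.

Prevalent sets are dense, and countable intersections of prevalent sets are prevalent [7]. The next statement combines Lemmas 2.2 and 2.3 of [16], which are taken from [14].

**Lemma 2.2** [14]. *Let $U:[0,T]\times\mathbb R^n\rightrightarrows\mathbb R^m$ be bounded and upper semicontinuous, with nonempty compact convex values. For every $x^0$ there are an absolutely continuous $x$ and a measurable $w$ such that $x(0)=x^0$ and, almost everywhere, $\dot x=f(x)+B(x)w$ and $w(t)\in U(t,x(t))$.*

**Lemma 2.3.** *(i) DOP (3) has a relaxed solution for every $\xi\in C^0$ and every $x^0$. Relaxed solutions starting in a bounded set have uniformly bounded, equi-Lipschitz states, with bounds independent of $g$ and $\xi$.*

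*(ii) Let $g_j\to g$ locally uniformly, with corresponding maps $S_j$. Let $(x_j,w_j)$ be relaxed solutions for $g_j$, and suppose $x_j\to x$ uniformly. Then $x$ is the state of a relaxed solution for $g$, and*

$$\limsup_j\int_0^T\operatorname{diam}S_j(x_j,\xi)\,dt\le\int_0^T\operatorname{diam}S(x,\xi)\,dt .$$

*Proof.* By compactness of $K$, the sets $S$ and $\operatorname{conv}S$ are nonempty, compact and upper semicontinuous in $(x,z,g)$. Lemma 2.2 and Gronwall's inequality give (i). For (ii), take a weak $L^2$ limit $w$ of a subsequence of $w_j$. The differential equation passes to the limit, and Mazur's lemma gives $w\in\operatorname{conv}S(x,\xi)$ almost everywhere. The inequality follows from Fatou's lemma. □

Consequently, for initial states in a bounded set, we may compose $f$, $B$ and $g(\cdot,w)$ with the projection onto a large ball without changing the relaxed solutions. We call this *localization*.

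Let $W$ be a Brownian motion in $\mathbb R^k$ with filtration $(\mathcal F_t)$. For $0<H<1$ put

$$\eta(t)=\sqrt{2H}\int_0^t(t-s)^{H-1/2}\,dW(s).$$

By Kolmogorov's criterion, $\eta\in C^{\alpha}$ almost surely for every $\alpha<H$. Let $\xi=\xi_0+\eta$ with $\xi_0\in C^0$ deterministic. Fix $u$ and put $\zeta(t)=\mathbb E[\xi(u)\mid\mathcal F_t]$. For $t\le t'\le u$,

$$\zeta(t')-\zeta(t)\ \text{ is independent of }\mathcal F_t\text{ and has law }N\big(0,[(u-t)^{2H}-(u-t')^{2H}]I\big).\tag{4}$$

**Lemma 2.4.** *Let $\mathcal E\subset C^0$ be Borel, and suppose $\mathbb P(\xi_0+\eta\in\mathcal E)=1$ for every $\xi_0\in C^0$. Then $\mathcal E\cap C^\alpha$ is prevalent in $C^\alpha$ for $0\le\alpha<H$.*

*Proof.* Take $\alpha<\alpha'<H$ and condition $\eta$ to lie in a closed ball of $C^{\alpha'}$ of positive probability. This ball is compact in $C^\alpha$, so the conditional law is a measure as required in Definition 2.1. □

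The last lemma is Khasminskii's classical argument.

**Lemma 2.5.** *Let $Y\ge0$ be a continuous adapted process on $[s_0,T]$ with $\mathbb E[Y(u)\mid\mathcal F_s]\le A(u-s)^{-H}$ for $s_0\le s<u\le T$. Then for all integers $p\ge1$,*

$$\mathbb E\Big[\Big(\int_s^tY\Big)^p\,\Big|\,\mathcal F_s\Big]\le p!\,\kappa^p,\qquad \kappa=\frac{A(t-s)^{1-H}}{1-H}.$$

*Moreover, $\mathbb E\exp(\lambda\int_{s_0}^TY)\le C(\lambda,A,H,T)$ for every $\lambda>0$.*

*Proof.* Write $(\int_s^tY)^p=p\int_s^tY(u)(\int_u^tY)^{p-1}du$, condition on $\mathcal F_u$, and use induction. On an interval with $\lambda\kappa\le1/2$, the conditional exponential moment is therefore at most $2$. Divide $[s_0,T]$ into such intervals and condition successively. □

## 3. Existence of the solution for DOP

We begin with the extension of the convex existence theorem.

**Theorem 3.1.** *Assume (A), let $g$ be locally $\beta$-Hölder in $x$ for some $\beta\in(0,1]$, and suppose:*

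**(C)** *for all $x$ and $p$, the minimizers of $g(x,\cdot)$ on $\{w\in K:Pw=p\}$ form a convex set.*

*Let $0\le\alpha<\beta$. For almost every $\xi\in C^\alpha$, DOP (3) has a solution for every $x^0\in\mathbb R^n$, and every relaxed solution is a solution after a change on a null set. The exceptional set does not depend on $f$ or $B$.*

*Proof.* Put $D_r=\Phi_r-\Phi$. If $w_1,w_2\in S(x,z)$, then

$$\Phi(x,z+rZ)\ge\Phi(x,z)+r\max_{i=1,2}\langle Z,Pw_i\rangle.$$

Taking expectations gives

$$D_r(x,z)\ge\frac{r}{\sqrt{2\pi}}\operatorname{diam}PS(x,z).\tag{5}$$

Since $|\Phi_r-\Phi_{r'}|\le |P|M\sqrt k\,|r-r'|$, we also have, for $\sigma>0$,

$$\mathbb E D_r(a,z+\sigma Z)=\Phi_{\sqrt{r^2+\sigma^2}}(a,z)-\Phi_\sigma(a,z)\le Cr^2/\sigma,\tag{6}$$

with $C$ independent of $a$ and $z$.

Choose $\alpha<H<H'<\gamma<\beta$. For $j\ge1$ put $\tau=2^{-j}$ and $r=\tau^\gamma$, and divide $[0,T]$ into $2^j$ equal intervals $J$. Let $\mathcal E$ be the set of paths such that, for all sufficiently large $j$,

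$$\int_JD_r(a,\xi(t))\,dt\le r^2\tau^{1-H'}\quad\text{for all }J\text{ and all }a\in\tau\mathbb Z^n\text{ with }|a|\le j.\tag{7}$$

This is a Borel subset of $C^0$.

Let $\xi=\xi_0+\eta$. By (4) and (6), Lemma 2.5 applies to $Y=D_r(a,\xi)$ with $A=Cr^2$. Hence each inequality in (7) fails with probability at most $C_p\tau^{p(H'-H)}$, for every $p$. There are $O(j^n\tau^{-n-1})$ such inequalities. Taking $p$ large, the Borel–Cantelli lemma gives $\xi\in\mathcal E$ almost surely. By Lemma 2.4, almost every path in $C^\alpha$ belongs to $\mathcal E$.

Fix $\xi\in\mathcal E$ and any Lipschitz curve $x:[0,T]\to\mathbb R^n$. For large $j$ and each $J$, there is a grid point $a_J$ with $|a_J|\le j$ and $|x(t)-a_J|\le C\tau$ on $J$. The function $D_r$ is locally $\beta$-Hölder in $x$, uniformly in $r$ and $z$. Thus (5) and (7) yield

$$\int_0^T\operatorname{diam}PS(x(t),\xi(t))\,dt\le\frac Cr\big(r^2\tau^{-H'}+\tau^\beta\big)=C\big(\tau^{\gamma-H'}+\tau^{\beta-\gamma}\big)\longrightarrow0 .$$

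So, for almost every $t$, the set $PS(x(t),\xi(t))$ is a single point $p$. The perturbation is constant on the slice $\{w\in K:Pw=p\}$. Therefore $S(x(t),\xi(t))$ is exactly the set of minimizers of $g(x(t),\cdot)$ on that slice, and it is convex by (C).

This applies to the state of every relaxed solution, and relaxed solutions exist by Lemma 2.3. □

Three cases of (C) are worth recording.

- If $P=0$, problems (2) and (3) coincide. A convex $g$ is locally Lipschitz, so we recover [16, Theorem 3.1].
- If $P=I$, condition (C) always holds.
- Suppose $w=(w',w'')$, where $w'$ takes finitely many values and the problem is convex in $w''$ for each of them. Then (C) holds with $Pw=\langle c,w'\rangle$ for any $c$ separating these values. Thus one scalar path suffices for a mixed-integer convex problem.

In the class of continuous paths we obtain uniqueness as well, simultaneously for all data.

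**Theorem 3.2.** *Let $P=I$. There is a residual set $\mathcal R\subset C([0,T];\mathbb R^m)$ with the following property. For every $\xi\in\mathcal R$, every $n$, all Lipschitz $f,B$, every nonempty compact $K\subset\mathbb R^m$, every continuous $g$ that is locally Lipschitz in $x$, and every $x^0$, DOP (3) has exactly one solution.*

*Proof.* Let $\mathcal D_N$ consist of the data for which $n,|x^0|,M\le N$ and $f,B,g$ are bounded by $N$ and $N$-Lipschitz in $x$. Let $\mathcal E_N$ consist of the paths $\xi$ such that, for all data in $\mathcal D_N$, the states $x,y$ of any two relaxed solutions satisfy

$$\|x-y\|_\infty+\int_0^T\operatorname{diam}S(x,\xi)\,dt\le1/N.\tag{8}$$

After localization, any admissible data belong to $\mathcal D_N$ for all large $N$. By Lemma 2.3, the set $\mathcal R=\bigcap_N\operatorname{int}\mathcal E_N$ therefore has the stated property. It remains to show that $\operatorname{int}\mathcal E_N$ is dense.

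Fix $\xi_0\in C^0$ and $r>0$. Running the measure-preserving Hilbert curve forward and backward gives a continuous periodic map $\chi:\mathbb R\to[-r,r]^m$ that is uniformly distributed over a period. We claim that, for large $j$, every path within $1/j$ of $\xi_0(t)+\chi(jt)$ belongs to $\mathcal E_N$. Since $r$ is arbitrary, this proves density.

Otherwise, along a subsequence, there are such paths $\xi_j$, data in $\mathcal D_N$, and states $x_j,y_j$ violating (8). By the Arzelà–Ascoli theorem, we may assume that $n$ is fixed and that $f_j,B_j,x_j,y_j$ and the value functions converge locally uniformly to $f,B,x,y$ and $\Phi$. Here $\Phi$ is convex in $z$ and $N$-Lipschitz in each variable. Put

$$A(t,a)=(2r)^{-m}\int_{[-r,r]^m}\nabla_z\Phi(a,\xi_0(t)+v)\,dv .$$

By the divergence theorem, $A$ is continuous and is Lipschitz in $a$, uniformly in $t$.

Let $u_j,u_j'$ be any measurable selections of $\operatorname{conv}S_j(x_j(t),\xi_j(t))$. Let $\nu$ be a weak limit point of the images of Lebesgue measure under $t\mapsto(t,\xi_j(t),u_j(t),u_j'(t))$. Under $\nu$, the variable $t$ has Lebesgue distribution and, given $t$, the variable $z$ is uniform on $\xi_0(t)+[-r,r]^m$. The subgradient inequality passes to the limit, so $u,u'\in\partial_z\Phi(x(t),z)$ on the support of $\nu$. A convex function is differentiable almost everywhere, whence

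$$u=u'=\nabla_z\Phi(x(t),z)\qquad \nu\text{-almost everywhere.}$$

It follows that $\int_0^T|u_j-u_j'|\,dt\to0$ and that $u_j\rightharpoonup A(\cdot,x(\cdot))$ weakly in $L^2$.

Choosing selections that realize the diameter shows that the integral in (8) tends to zero. Choosing for $u_j$ the control of $x_j$ shows that

$$\dot x=f(x)+B(x)A(t,x).$$

The same equation holds for $y$, with the same initial state. Its right-hand side is Lipschitz in the state, so $x=y$. This contradicts the failure of (8). □

## 4. Stability analysis for DOP (3)

From now on $P=I$. We use the following mixed Lipschitz condition.

**(M)** For each bounded subset of $\mathbb R^n$ there is $L$ such that, for $x,y$ in that set and $w,w'\in K$,

$$|g(x,w)-g(y,w)-g(x,w')+g(y,w')|\le L|x-y|\,|w-w'|.$$

It holds whenever $g(x,w)=g_1(x)+g_2(w)+g_3(x,w)$ with $g_1,g_2$ continuous and $g_3\in C^2(\mathbb R^{n+m})$.

**Theorem 4.1.** *Assume (A) and (M), let $f,B$ be Lipschitz, and let $0\le\alpha<1$. Almost every $\xi\in C^\alpha$ has the following properties.*

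*(i) For every $x^0$, DOP (3) has exactly one solution $(x,w)$, and there is no other relaxed solution.*

*(ii) For all $\theta\in(0,1)$ and $N>0$ there is $C$ as follows. Let $|x^0|\le N$, and let $(\tilde x,\tilde w)$ be any relaxed solution for a continuous path $\tilde\xi$ and an initial state $\tilde x^0$. If $\delta=|x^0-\tilde x^0|+\|\xi-\tilde\xi\|_\infty\le1$, then*

$$\|x-\tilde x\|_\infty+\|w-\tilde w\|_{L^1}\le C\delta^\theta .$$

The proof encloses all solutions in a thin tube around one adapted curve. In Lemmas 4.2 and 4.3 and Proposition 4.4, we assume that (M) holds on all of $\mathbb R^n$ with a constant $L\ge1$. Define

$$G_r=\nabla_z\Phi_r,\qquad Q_r=\Delta_z\Phi_r .$$

Then $G_r\in\operatorname{conv}K$. Subtracting $g(x,w_*)$ from $g$, for a fixed $w_*\in K$, changes none of $S,G_r,Q_r$ and makes $g$ Lipschitz in $x$. Hence $G_r(x,z)$ and $Q_r(x,z)$ are locally Lipschitz in $(r,x,z)$ for $r>0$.

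**Lemma 4.2.** *There is $C_0\ge1$, depending only on $m$, such that:*

*(i) $0\le rQ_r\le M\sqrt m$, and $\mathbb EQ_r(x,z+\sigma Z)=Q_{\sqrt{r^2+\sigma^2}}(x,z)$.*

*(ii) If $L|x-y|+|z-z'|\le r$ and $w\in\operatorname{conv}S(y,z')$, then $|w-G_r(x,z)|\le C_0\,rQ_r(x,z)$.*

*(iii) If $R\ge r+L|x-y|$, then $r^{m+1}Q_r(y,z)\le R^{m+1}Q_R(x,z)$.*

*Proof.* (i) Use convexity, the formula $rQ_r=\mathbb E\langle Z,\nabla_z\Phi(x,z+rZ)\rangle$, and the semigroup property of Gaussian convolution.

(ii) Choose $w_0\in S(x,z)$ and put

$$\varphi(v)=\Phi(x,z+v)-\Phi(x,z)-\langle v,w_0\rangle\ge0 .$$

Gaussian integration by parts gives

$$r^2Q_r=\mathbb E\langle rZ,\nabla\varphi(rZ)\rangle=\mathbb E[(|Z|^2-m)\varphi(rZ)],\qquad r(G_r-w_0)=\mathbb E[Z\varphi(rZ)].$$

By convexity, $\varphi(v)\le\langle v,\nabla\varphi(v)\rangle$ almost everywhere. Therefore

$$\mathbb E\varphi(rZ)\le r^2Q_r,\qquad \mathbb E[|Z|^2\varphi(rZ)]\le(m+1)r^2Q_r .$$

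The Cauchy–Schwarz inequality now yields $|G_r-w_0|\le\sqrt{m+1}\,rQ_r$.

It suffices to treat $w\in S(y,z')$. Put $d=|w-w_0|$. Comparing $w$ with $w_0$ at $(y,z')$ and using (M), we obtain

$$\langle z,w\rangle-g(x,w)\ge\Phi(x,z)-rd .$$

Thus $\varphi(v)\ge(\langle v,w-w_0\rangle-rd)_+$, and

$$r^2Q_r\ge\mathbb E\varphi(rZ)\ge rd\,\mathbb E(Z_1-1)_+ .$$

This proves (ii) with $C_0=\sqrt{m+1}+1/\mathbb E(Z_1-1)_+$.

(iii) Put $\epsilon=L|x-y|$. By (M), the function $\psi=g(x,\cdot)-g(y,\cdot)$ is $\epsilon$-Lipschitz on $K$. Take a probability measure $\mu$ with support $K$. For $\lambda>0$ and $0\le s\le1$ define

$$\Psi(s,z)=\frac1\lambda\log\int_K\exp\big(\lambda[\langle z,w\rangle-g(x,w)+s\psi(w)]\big)\,\mu(dw).$$

Let $w,w'$ be independent, each with law proportional to the measure being integrated. Differentiation gives

$$\Delta_z\Psi=\frac\lambda2\,\mathbb E|w-w'|^2,\qquad \nabla_z\partial_s\Psi=\frac\lambda2\,\mathbb E\big[(w-w')(\psi(w)-\psi(w'))\big].$$

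In particular,

$$|\nabla_z\partial_s\Psi|\le\epsilon\,\Delta_z\Psi.\tag{9}$$

The density $p_r$ of $rZ$ satisfies

$$|\nabla p_r(v)|=\frac{|v|}{r^2}p_r(v)\le\frac1r\Big(1+\frac{|v|^2}{r^2}\Big)p_r(v)=r^{-m-1}\partial_r\big(r^{m+1}p_r(v)\big).\tag{10}$$

Fix $z$ and put $F(s,r)=r^{m+1}(p_r*\Delta_z\Psi(s,\cdot))(z)$. By (10), $\partial_rF\ge0$. One integration by parts, followed by (9) and (10), gives $|\partial_sF|\le\epsilon\,\partial_rF$. Hence $s\mapsto F(s,r+(1-s)\epsilon)$ is nonincreasing, and

$$F(1,r)\le F(0,r+\epsilon)\le F(0,R).$$

As $\lambda\to\infty$, we have $\Psi(0,\cdot)\to\Phi(x,\cdot)$ and $\Psi(1,\cdot)\to\Phi(y,\cdot)$ pointwise, with a uniform linear bound. Since $p_r*\Delta_z\Psi=\Delta p_r*\Psi$, dominated convergence gives (iii). □

The next lemma allows both the state and the smoothing radius to depend on the past of the path.

**Lemma 4.3.** *Let $\xi=\xi_0+\eta$. Let $X$ and $\rho>0$ be adapted processes on $[s_0,T]$ with $V$-Lipschitz paths, where $V$ is deterministic. For $s_0\le s<u\le T$,*

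$$\mathbb E\big[Q_{\rho(u)}(X(u),\xi(u))\mid\mathcal F_s\big]\le A(u-s)^{-H},$$

*where $A$ depends only on $m,M,L,V,H,T$.*

*Proof.* Put

$$\tau_j=2^{-j}(u-s),\qquad t_j=u-\tau_j,\qquad \zeta_j=\mathbb E[\xi(u)\mid\mathcal F_{t_j}],\qquad b=(L+1)V.$$

Thus $t_0=s$ and $t_j-t_{j-1}=\tau_j$. Fix an integer $J\ge1$ and define deterministic functions by backward recursion:

$$\phi_J(r)=\sqrt{r^2+\tau_J^{2H}},\qquad \phi_{j-1}(r)=\sqrt{(\phi_j(r)+b\tau_j)^2+\tau_{j-1}^{2H}-\tau_j^{2H}} .$$

Each $\phi_j$ is $1$-Lipschitz and satisfies $\phi_j\ge\tau_j^H$. Set

$$Y_j=Q_{\phi_j(\rho(t_j))}(X(t_j),\zeta_j).$$

For $1\le j\le J$, let $r=\phi_j(\rho(t_j))$ and $R=\phi_j(\rho(t_{j-1}))+b\tau_j$. Then

$$L|X(t_j)-X(t_{j-1})|\le LV\tau_j\le R-r\le2b\tau_j .$$

Lemma 4.2(iii) therefore gives

$$Y_j\le(1+2b\tau_j^{1-H})^{m+1}\,Q_R(X(t_{j-1}),\zeta_j).$$

Both $R$ and $X(t_{j-1})$ are $\mathcal F_{t_{j-1}}$-measurable. By (4) and Lemma 4.2(i),

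$$\mathbb E[Y_j\mid\mathcal F_{t_{j-1}}]\le(1+2b\tau_j^{1-H})^{m+1}\,Y_{j-1}.$$

The same two facts give

$$Y_J=\mathbb E\big[Q_{\rho(t_J)}(X(t_J),\xi(u))\mid\mathcal F_{t_J}\big],\qquad Y_0\le M\sqrt m\,(u-s)^{-H}.$$

Consequently,

$$\mathbb E\big[Q_{\rho(t_J)}(X(t_J),\xi(u))\mid\mathcal F_s\big]\le\frac{M\sqrt m}{(u-s)^H}\prod_{j\ge1}\big(1+2b(2^{-j}T)^{1-H}\big)^{m+1}.$$

The product converges because $H<1$. Let $J\to\infty$ and apply Fatou's lemma. □

We now allow dynamics that are nonlinear in $w$, as Theorem 4.5 will require. Let $h:\mathbb R^n\times\operatorname{conv}K\to\mathbb R^n$ be bounded and Lipschitz. Enlarging $L$, we assume that $h$ is $L$-Lipschitz in each variable.

For $\delta\ge0$, a *$\delta$-solution* on $[t_0,t_1]\subset[0,T]$ is a pair $(y,w)$, with $y$ absolutely continuous and $w$ measurable, such that for almost every $t$ there are $y',z'$ satisfying

$$|y'-y(t)|\le\delta,\qquad|z'-\xi(t)|\le\delta,\qquad w(t)\in\operatorname{conv}S(y',z'),\qquad\dot y(t)=h(y',w(t)).$$

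**Proposition 4.4.** *Let $0\le\alpha<1$. For almost every $\xi\in C^\alpha$, and all $\theta\in(0,1)$ and $N>0$, there is $C$ as follows. If $0\le\delta\le1$ and $(y_1,w_1),(y_2,w_2)$ are $\delta$-solutions on $[t_0,t_1]$ with $|y_1(t_0)|\le N$ and $|y_1(t_0)-y_2(t_0)|\le\delta$, then*

$$\|y_1-y_2\|_\infty+\int_{t_0}^{t_1}\big(|w_1-w_2|+\operatorname{diam}S(y_1,\xi)\big)\,dt\le C\delta^\theta.\tag{11}$$

*Proof.* *Step 1: the tube.* For $s\in[0,T]$, $a\in\mathbb R^n$ and $0<\delta\le1$, solve

$$\begin{cases}\dot X=h\big(X,G_\rho(X,\xi(t))\big),&X(s)=a,\\ \dot\rho=2L^2C_0\,\rho\,\big(1+Q_\rho(X,\xi(t))\big),&\rho(s)=4L\delta.\end{cases}\tag{12}$$

The right-hand side is locally Lipschitz in $(X,\rho)$ for $\rho>0$, and

$$0<\dot\rho\le2L^2C_0(\rho+M\sqrt m).$$

Hence there is a unique solution on $[s,T]$. It is $V$-Lipschitz with $V$ independent of $s,a,\delta,\xi$. It depends continuously on $\xi$, and its value at time $t$ depends only on $\xi|_{[s,t]}$.

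Let $(y,w)$ be a $\delta$-solution on $[s,t_1]$ with $|y(s)-a|\le\delta$. Put $e=|y-X|$, so that $e(s)<\rho(s)/(2L)$. As long as $e<\rho/(2L)$, the points $y',z'$ in the definition satisfy

$$L|y'-X|+|z'-\xi|\le\rho/2+2L\delta\le\rho .$$

Lemma 4.2(ii) then gives, almost everywhere,

$$|w-G_\rho(X,\xi)|\le C_0\rho Q_\rho\le\dot\rho,\qquad \dot e\le\rho+LC_0\rho Q_\rho\le\dot\rho/(2L).$$

Thus $\rho/(2L)-e$ cannot decrease while it is positive, so it stays positive on $[s,t_1]$. Lemma 4.2(ii) also gives $\operatorname{diam}S(y,\xi)\le2\dot\rho$. Therefore

$$\sup_{[s,t_1]}|y-X|+\int_s^{t_1}\big(|w-G_\rho(X,\xi)|+\operatorname{diam}S(y,\xi)\big)\,dt\le4\rho(T).\tag{13}$$

This is a pathwise estimate, and $(y,w)$ need not be adapted.

*Step 2: the width of the tube.* Choose $H\in(\alpha,1)$ and let $\xi=\xi_0+\eta$. The solution of (12) is adapted, and

$$\rho(T)=4L\delta\exp\Big(2L^2C_0\int_s^T\big(1+Q_\rho(X,\xi)\big)\,dt\Big).$$

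By Lemmas 4.3 and 2.5, $\mathbb E\rho(T)^p\le C_p\delta^p$ for every $p$, uniformly in $s,a,\delta$.

Put $\delta_j=2^{-j}$. Consider (12) with $\delta=\delta_j$ at the grid points

$$s\in\delta_j^2\mathbb Z\cap[0,T],\qquad a\in\delta_j^2\mathbb Z^n,\quad|a|\le j .$$

Let $\mathcal E$ be the set of paths for which, for every rational $\theta\in(0,1)$ and all sufficiently large $j$, we have $\rho(T)\le\delta_j^\theta$ at all these grid points. This set is Borel.

There are $O(j^n\delta_j^{-2n-2})$ grid points, and each fails with probability at most $C_p\delta_j^{p(1-\theta)}$. The Borel–Cantelli lemma and Lemma 2.4 show that almost every path in $C^\alpha$ belongs to $\mathcal E$.

*Step 3: conclusion.* Fix $\xi\in\mathcal E$. Since $h$ and $K$ are bounded, it suffices to prove (11) for small $\delta>0$ and rational $\theta$; the case $\delta=0$ follows by letting $\delta\downarrow0$. Choose $j$ with $\delta_j/4<\delta\le\delta_j/2$.

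If $t_1-t_0\le\delta_j^2$, then (11) follows from boundedness. Otherwise choose a grid time $s\in[t_0,t_0+\delta_j^2]$ and a grid point $a$ nearest to $y_1(t_0)$. For large $j$,

$$|y_i(s)-a|\le\delta+C\delta_j^2\le\delta_j\qquad(i=1,2).$$

Apply (13), with $\delta_j$ in place of $\delta$, to both pairs. The initial interval $[t_0,s]$ contributes $O(\delta_j)$. This proves (11). □

*Proof of Theorem 4.1.* For each integer $N$, localize for initial states with $|x^0|\le N+1$. Then (M) holds globally, and $h(x,w)=f(x)+B(x)w$ is bounded and Lipschitz. Intersect the countably many prevalent sets given by Proposition 4.4.

Relaxed solutions exist and are $0$-solutions. By (11) with $\delta=0$, any two with the same initial state coincide, and $S(x(t),\xi(t))$ is a singleton almost everywhere. This proves (i). In (ii), both pairs are $\delta$-solutions for $\xi$, so (11) applies. □

**Remark.** The proof shows that (i) and (ii) hold almost surely for $\xi=\xi_0+\eta$, for every continuous $\xi_0$ and every $H\in(0,1)$. By the Mandelbrot–van Ness representation, fractional Brownian motion is a positive multiple of $\eta$ plus an independent continuous process. After rescaling $g$, the conclusions therefore hold almost surely for fractional Brownian motion of any Hurst index. The case $n=m=1$, $K=\{-1,1\}$, $f=0$, $B=1$, $g=-xw$ is the sign drift equation for $x+\xi$, studied in [15].

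We return to the unperturbed problem (2). Give $C(\mathbb R^n\times K)$ the topology of locally uniform convergence, and define the closed set of possible rest points

$$\Sigma=\{x:0\in f(x)+B(x)\operatorname{conv}K\}.$$

**Theorem 4.5.** *Let $f,B$ be Lipschitz and let $K$ be nonempty and compact. There is a residual set of $g\in C(\mathbb R^n\times K)$ for which every relaxed solution of DOP (2) whose state avoids $\Sigma$ is a solution, after a change on a null set, and is the only relaxed solution with its initial state. In particular, if $\Sigma=\emptyset$, then for these $g$ DOP (2) has exactly one solution for every $x^0$.*

*Proof.* By separation, $\mathbb R^n\setminus\Sigma$ is covered by countably many open balls $U$ with the following property. On the closed concentric ball $U^*$ of twice the radius, there are a unit vector $e$ and $c>0$ such that

$$\langle e,f(x)+B(x)w\rangle\ge c\qquad(x\in U^*,\ w\in\operatorname{conv}K).$$

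Choose $\tau_U>0$ so that all trajectories starting in $\overline U$, with controls in $\operatorname{conv}K$, remain in $U^*$ up to time $\tau_U$. Write $S_g(x)$ for the set of minimizers of $g(x,\cdot)$ on $K$, and define

$$\Gamma_U(g)=\sup\Big\{\|x-y\|_\infty+\int_0^{\tau_U}\operatorname{diam}S_g(x(t))\,dt\Big\}.$$

The supremum is over the states of relaxed solutions on $[0,\tau_U]$ with $x(0)=y(0)\in\overline U$. By Lemma 2.3 and the Arzelà–Ascoli theorem, $\Gamma_U$ is upper semicontinuous. Hence $\{\Gamma_U=0\}$ is a $G_\delta$ set. We show that it is dense.

Polynomials are dense, so fix a polynomial $g_0$. Let $\pi$ be the projection onto $U^*$, and put

$$\sigma(x)=\langle e,\pi x\rangle-\min_{U^*}\langle e,\cdot\rangle,\qquad h(x,w)=\frac{f(\pi x)+B(\pi x)w}{\langle e,f(\pi x)+B(\pi x)w\rangle}.$$

The map $h$ is bounded and Lipschitz, and $g_0(\pi x,w)$ satisfies (M) globally. Apply Proposition 4.4 to these data on $[0,\operatorname{diam}U^*]$. It provides arbitrarily small continuous paths $\xi$ for which (11) holds. For such a path set

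$$g(x,w)=g_0(x,w)-\langle\xi(\sigma(x)),w\rangle .$$

Along a relaxed solution for $g$ in $U^*$, the function $t\mapsto\sigma(x(t))$ is increasing and bi-Lipschitz. Using it as time turns the solution into a $0$-solution for $h$ and $g_0$. By (11), two such solutions from the same point have the same state and control on their common $\sigma$-interval, and the minimizer is unique almost everywhere there. Their original times also agree, since

$$dt/d\sigma=1/\langle e,f(x)+B(x)w\rangle .$$

Thus $\Gamma_U(g)=0$, which proves density.

Now let $g$ belong to all the sets $\{\Gamma_U=0\}$, and take a relaxed solution avoiding $\Sigma$. Finitely many balls $U$ cover its trajectory; let $\tau$ be the least of their times $\tau_U$. Problem (2) is autonomous, and relaxed solutions can be continued by Lemma 2.3. Applying $\Gamma_U(g)=0$ successively at times $0,\tau,2\tau,\dots$ shows that the state is unique and that $S_g(x(t))$ is a singleton almost everywhere. The last assertion follows because relaxed solutions exist. □

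## 5. An algorithm for DOP

We apply the time-stepping scheme of [14, 16] to (3). Take a step $l$ with $T/l$ an integer, and put $t_i=il$. Starting from $x^{l,0}=x^0$, choose any minimizer and update:

$$w^{l,i}\in S(x^{l,i},\xi(t_i)),\qquad x^{l,i+1}=x^{l,i}+l\big(f(x^{l,i})+B(x^{l,i})w^{l,i}\big).$$

Let $x^l$ be the piecewise linear interpolant, and put $w^l=w^{l,i}$ on $[t_i,t_{i+1})$. Let $\omega$ be the modulus of continuity of $\xi$.

**Theorem 5.1.** *Under the assumptions of Theorem 4.1, almost every $\xi\in C^\alpha$ has the following property. For all $\theta\in(0,1)$ and $N>0$ there is $C$ such that, for $|x^0|\le N$, all sufficiently small $l$ and every choice of minimizers,*

$$\|x^l-x\|_\infty+\|w^l-w\|_{L^1}\le C\,(l+\omega(l))^\theta ,$$

*where $(x,w)$ is the solution of (3). For $\alpha>0$, the scheme therefore converges with every order less than $\alpha$.*

*Proof.* By the discrete Gronwall inequality, the polygons are uniformly bounded and equi-Lipschitz, so we may localize. On $[t_i,t_{i+1})$ take $y'=x^{l,i}$ and $z'=\xi(t_i)$. This shows that $(x^l,w^l)$ is a $\delta$-solution with $\delta=Cl+\omega(l)$. Apply Proposition 4.4. □

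## 6. Examples

In both examples $n=m=1$, $f=0$ and $B=1$. The first shows that the range $\alpha<1$ is sharp.

**Example 6.1.** Let $P=1$, and take either

$$K=\{-1,1\},\quad g(x,w)=\tfrac12(x+w)^2,$$

or

$$K=[-1,1],\quad g(x,w)=xw-w^2 .$$

In the first case $g$ is convex, and in the second $K$ is convex. In both cases $S(x,z)=\{\operatorname{sign}(z-x)\}$ for $z\ne x$, and $S(x,x)=\{-1,1\}$.

Suppose that $\xi$ has Lipschitz constant $c<1$ and that $|x^0-\xi(0)|<(1-c)T$. Along a solution, $|x-\xi|$ decreases at rate at least $1-c$ whenever it is positive. Hence $x=\xi$ on a final interval of positive length. There $|\dot x|\le c<1$, contradicting $|w|=1$.

For $x^0=0$, there is thus no solution for any $\xi$ in a neighborhood of zero in the Lipschitz norm. Since prevalent sets are dense, Theorem 3.1 with $\beta=1$ and Theorem 4.1 both fail for Lipschitz paths. The case $\xi=0$ also shows that an exceptional set is unavoidable, and that (C) cannot be omitted when $P=0$.

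The second example concerns rest points.

**Example 6.2.** Let $K=\{-1,1\}$, so that $\Sigma=\mathbb R$, and put $\phi(x)=g(x,1)-g(x,-1)$. The objectives with $\phi(-1)<0<\phi(1)$ form a nonempty open set. For a residual subset of these, $\phi$ vanishes on no interval. For such $g$, put

$$x^0=\sup\{x\le1:\phi(x)<0\}.$$

There are points $a<x^0<b$, arbitrarily close to $x^0$, with $\phi(a)<0<\phi(b)$. The velocity is $1$ near $a$ and $-1$ near $b$, so a solution of (2) from $x^0$ cannot leave $[a,b]$. It must therefore be constant, which contradicts $|\dot x|=1$. Hence the assumption $\Sigma=\emptyset$ cannot be removed from the last assertion of Theorem 4.5.

## 7. Conclusions

For objectives locally Lipschitz in the state, the existence theorem for DOP needs convexity only along the directions that are left unperturbed. The perturbation may be almost any path in $C^\alpha$ with $\alpha<1$, and this range is optimal. With Lipschitz dynamics, condition (M) and all variables perturbed, almost every such path also gives uniqueness, stability and strong convergence of time-stepping.

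Two questions remain. For objectives that are only locally Lipschitz in the state, we have proved uniqueness for a residual set of continuous paths, but not for a prevalent set. We have also not determined whether the condition $\alpha<\beta$ in Theorem 3.1 is sharp when $\beta<1$.
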